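# The Limits of Adaptive Sampling for Convex Risk-Averse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to train a risk-averse model is to leave SGD unchanged and show it difficult examples more often. We determine how well this can work for the Conditional Value-at-Risk (CVaR) of $N$ fixed, bounded, convex Lipschitz losses at any level $\alpha\le 1/2$. We consider methods that draw one example per round from a distribution in the CVaR uncertainty set and take an unweighted projected SGD step, with bounded non-increasing step sizes. Existing guarantees for such methods are of order $\sqrt{N/T}$ after $T$ rounds. We show that the optimal dimension-free rate is $\min\{1,\,N/T+1/\sqrt T\}$, up to logarithmic factors. The $N/T$ lower bound already holds in the plane, for every sampler in this class and every output rule. The upper bound uses constant-step SGD and a new sampler that observes only loss values. In fixed dimension $d\ge2$, the best rate of these methods for the population CVaR is consequently $(\alpha T)^{-1/3}$ up to logarithms, whereas reweighting gradients is known to give $(\alpha T)^{-1/2}$.

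## 1 Introduction

When errors are costly, a model should be judged by its hardest examples. The CVaR at level $\alpha$ does this by averaging the largest $\alpha$ fraction of the losses. Curi et al. (2020) minimize it with Ada-CVaR, in which a bandit algorithm chooses the examples and ordinary SGD trains on them. No gradient is rescaled or thrown away. For $N$ convex losses, they state an excess empirical CVaR of $O(\sqrt{N\log N/T})$ after $T$ steps.

This bound treats the losses along the SGD path as an arbitrary adversarial sequence, although they are the values of fixed functions at a slowly moving point. It is therefore unclear how much of the dependence on $N$ is caused by the sampler, and how much by the decision to control SGD through sampling alone.

We answer this question up to logarithmic factors for bounded convex Lipschitz losses, $\alpha\le1/2$, and the protocol of Ada-CVaR (Section 3). First, we construct a planar instance on which every sampler needs $\tilde\Omega(N/\epsilon)$ steps to reach accuracy $\epsilon$, for $\epsilon$ below an inverse-logarithmic threshold (Section 4). The reason is that inspecting an example also means training on it, and each inspection takes about $1/\epsilon$ further steps to undo. Second, we give a sampler that needs only $\tilde O(N/\epsilon+1/\epsilon^2)$ steps, in place of $\tilde O(N/\epsilon^2)$ (Section 5). Together, these results also determine the optimal population rate in fixed dimension (Section 5.3).

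## 2 Related Work

**Adaptive Sampling for Robust Objectives.** Shalev-Shwartz and Wexler (2016) pair an online learner with a bandit sampler to minimize the maximal loss. Namkoong and Duchi (2016) treat $f$-divergence sets, and Curi et al. (2020) and Roux et al. (2021) treat the CVaR. Soma et al. (2022) obtain $O(\sqrt{N/T})$ for the gap relative to a fixed saddle point, which is the best rate we know of in this protocol. They also prove an $\Omega(\sqrt{N/T})$ lower bound for the maximum of $N$ *noisy* group losses. That bound does not apply to a fixed data set.

**Unrestricted Algorithms.** An algorithm that may reweight gradients can minimize the CVaR with $\tilde O(1/(\alpha\epsilon^2))$ evaluations, and this is optimal for large $N$ (Levy et al., 2020). Carmon and Hausler (2022) obtain $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$, matching the lower bound of Carmon et al. (2021) for the maximal loss. Our sampler does not improve on these algorithms. Our lower bound shows that sampling alone cannot match them in general. This contrasts with An et al. (2021), who find resampling preferable to reweighting when the target weights are known.

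**Fast Rates in Games.** Cancelling one player's prediction errors against the other player's negative regret goes back to Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). We take the optimistic log-barrier update with last-seen losses from Wei and Luo (2018), who obtain a $T^{-3/4}$ rate in games with bandit feedback. Zhang (2026) proves a second-order path-length bound for bandits, but only for oblivious losses on the full simplex. Our losses react to the sampler's draws.

Our biased estimates follow Auer et al. (2002). Acting whenever a probability changes by a factor of two resembles the schedules of Agarwal et al. (2017) and Lee et al. (2020). The positivity of our memory term is the mechanism behind the multipliers of Zames and Falb (1968). The new ingredient in the upper bound is a filter on the losses under which unmodified SGD has negative regret terms at all time scales.

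## 3 Problem Statement

Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $2$, and let $\theta_1\in\Theta$ be given. The losses $L_1,\dots,L_N:\Theta\to[0,1]$ are convex, with subgradients $\nabla L_i$ of norm at most $1$. We write $L(\theta)$ for the vector of losses. These assumptions hold throughout, as do $T\ge2$ and $k=\lfloor\alpha N\rfloor\ge1$. Define
$$\mathcal Q^\alpha=\Big\{q\in\mathbb R^N: 0\le q_i\le \tfrac1k,\ \textstyle\sum_iq_i=1\Big\},\qquad \mathsf C(z)=\max_{q\in\mathcal Q^\alpha}q^\top z .$$
The empirical CVaR is $F(\theta)=\mathsf C(L(\theta))$. Let $(\theta^\star,q^\star)$ be a saddle point of $q^\top L(\theta)$, and let $v=F(\theta^\star)=\min F$.

**Definition 3.1 (Sampling method).** In each round $t=1,\dots,T$, a *sampling method* uses its past observations and its own randomness to choose $q_t\in\mathcal Q^\alpha$ and a step size $\eta_t$, subject to $1\ge\eta_1\ge\eta_2\ge\dots>0$. It then draws $i_t\sim q_t$, observes $L_{i_t}(\theta_t)$ and $\nabla L_{i_t}(\theta_t)$, and sets
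$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta_t\nabla L_{i_t}(\theta_t)\big).$$
Its output $\hat\theta\in\Theta$ is any randomized function of the observations. The method is *scheduled* if its step sizes are fixed in advance and $\hat\theta$ is a convex combination of the iterates with weights independent of the run.

The convex version of Ada-CVaR, with projection and step size at most $1$, is a scheduled sampling method. Scheduled outputs include the average, the last iterate and a random iterate.

## 4 A Lower Bound for Adaptive Sampling

### 4.1 The Hard Instance

Let $\theta=(x,y)\in[0,1]^2$ and $\theta_1=(0,0)$. Fix $\kappa\in(0,1/20]$ and a bit $\sigma\in\{0,1\}$, and set
$$c_0=10^{-5},\qquad \varepsilon=c_0\min\{1,N/T\},\qquad \mu=\max\{1,\varepsilon k\},\qquad p=\min\{1,32\mu/N\}.$$
Every loss has the form $\frac12+\frac16(g_\sigma+\varphi)$, with the common part
$$g_\sigma(x,y)=\varepsilon\big[\,3(1-x)+\kappa y/2+\sigma\kappa\,(y-\tfrac12)_+\big].$$
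There are three types of example:
$$\varphi_{\rm anchor}=0,\qquad \varphi_{\rm decoy}=x-1,\qquad \varphi_{\rm hidden}=\max\{x-1,\ 3(x-1)+\kappa(1-y)\}.$$
At $y=1/2$ we use the subgradient $0$ for $(y-\frac12)_+$. These losses satisfy the assumptions of Section 3.

The bit $\sigma$ is visible only when $y>1/2$, and only hidden examples increase $y$. Hidden examples and decoys give identical observations when $x\le1/2$, so the sampler must search for them while $x$ is large. Each attempt lowers $x$ by about one step size, whereas an anchor raises $x$ by only about $\varepsilon$ step sizes.

**Lemma 1.** *Suppose there are at least $k$ anchors and at least $\varepsilon k$ hidden examples. Then $F(x,y)-v$ is at least $\varepsilon\kappa(1-y)/12$ if $\sigma=0$, and at least $\varepsilon\kappa|y-\frac12|/12$ if $\sigma=1$.*

*Proof.* See Appendix A.1.

**Lemma 2.** *Let $\sigma=0$. Fix any set of anchors, and let each other example independently be hidden with probability $p$ and a decoy otherwise. For every sampling method there is an event $E$ with $\mathbb P(E)\ge0.98$ such that:*

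*(a) $\mathbb P\big(E\text{ and }\max_{t\le T+1}y_t>\frac12\big)\le2\min\{N,T\}\,e^{4-1/(2\kappa)}$.*

*(b) If the step sizes are fixed in advance, then $\mathbb E[y_t\mathbf 1_E]\le9\kappa$ for all $t\le T+1$.*

*Proof sketch.* The drift of $x$ permits only $O(\varepsilon T)$ inspections before the step sizes become too small to matter. These reveal a small fraction of the hidden examples, which cannot receive enough probability to overcome the downward drift of $y$. The full proof is in Appendix A.2.

### 4.2 Limits for CVaR Optimization

**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $\alpha\le1/2$. For every sampling method, there are $N$ piecewise linear losses on $[0,1]^2$ such that*
$$\mathbb EF(\hat\theta)-v\ \ge\ \frac{c\,\min\{1,N/T\}}{1+\log\min\{N,T\}}.$$
*For scheduled methods, the denominator can be replaced by $1$. If $T\ge kN$, both bounds hold even when $q_t$ may be any distribution on the examples.*

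*Proof.* See Appendix A.3.

A cutting-plane method solves these planar instances with $O(N\log(1/\epsilon))$ evaluations, so the difficulty comes from the protocol. Ignoring logarithms, the rate $(\alpha T)^{-1/2}$ of Levy et al. (2020) is better than the worst-case rate of every sampling method for $1/\alpha\ll T\ll\alpha N^2$.

## 5 Sharp-CVaR: Near-Optimal Adaptive Sampling

From now on, $L_t=L(\theta_t)$ denotes the loss vector in round $t$, with entries $L_{t,i}$. The sampler predicts each loss by its last observed value. An example may go unvisited for a long time, so we must control the movement of SGD over long intervals as well as short ones.

To do so, we let the sampler play against filtered losses. Let $H=\sum_{r=1}^T1/r$, and for $r\ge1$ define
$$a_r=\frac{\mathbf 1[r\le T]}{Hr^2},\qquad \nu_r=\sum_{j\ge r}a_j,\qquad\text{so that}\qquad \sum_r\nu_r=\sum_r ra_r=1 .$$
We extend sequences of scores and losses by zero to $t\le0$. The *sharpened* version of such a sequence $X$ is
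$$X_t^\sharp=2X_t-\sum_{r\ge1}\nu_rX_{t-r}.$$
We use the parameters
$$K=200H^2,\qquad \Lambda=4\log(NT^2),\qquad P=50\Lambda K,\qquad \eta=\min\Big\{\frac1{\sqrt T},\frac1{40NK}\Big\}.$$

**Algorithm 1 (Sharp-CVaR).** Set $m_1=0$, and $w_t=m_t=\hat L_t=0\in\mathbb R^N$ for $t\le0$. For $t=1,\dots,T$:

1. **Sampler:** Compute $w_t$ from the linear equation
$$w_t-w_{t-1}+\sum_ra_r(w_t-w_{t-r})=2m_t+2(\hat L_{t-1}-m_{t-1})-\sum_r\nu_r\hat L_{t-r}.$$
2. **Sampler:** Set $q_t=\arg\max_{q\in\mathcal Q^\alpha}\{q^\top w_t+P\sum_i\log(Nq_i)\}$.
3. **Sampler:** Example $i$ starts a new *segment* if $t=1$, or if $q_{t,i}$ differs by a factor greater than $2$ from its value at the start of the current segment. Let $b_{t,i}\in\{0,1\}$ indicate this event.
4. **Sampler:** Draw $i_t\sim q_t$, set $e_t=L_{t,i_t}-m_{t,i_t}$, and form
$$\hat L_{t,i}=m_{t,i}+\frac{(e_t+e_t^2)\mathbf 1[i=i_t]+\Lambda b_{t,i}}{q_{t,i}}.$$
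Obtain $m_{t+1}$ from $m_t$ by replacing entry $i_t$ with $L_{t,i_t}$.
5. **Learner:** Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\nabla L_{i_t}(\theta_t))$.

**Output:** $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

### 5.1 Sampler ($q$-Player) Analysis

The weights $a_r$ control squared increments along every subsequence, by a standard dyadic chaining argument.

**Lemma 3.** *Let $z_1,\dots,z_n$, with $n\le T$, be points of a metric space. For all $1\le t_0<\dots<t_m\le n$,*
$$\sum_{j=1}^m \operatorname{dist}(z_{t_{j-1}},z_{t_j})^2\le K\sum_{1\le s<t\le n}a_{t-s}\operatorname{dist}(z_s,z_t)^2 .$$

*Proof.* See Appendix A.4.

**Lemma 4.** *Let each $L_t\in[0,1]^N$ be determined, possibly adaptively, before $i_t$ is drawn. For every $n\le T$, the sampler of Algorithm 1 satisfies*
$$\mathbb E\max_{u\in\mathcal Q^\alpha}\sum_{t=1}^n(u-q_t)^\top L_t^\sharp\le3PNH+19\,\mathbb E\sum_{t=1}^ne_t^2 .$$

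*Proof sketch.* The estimate of $L_t^\sharp$ contains past estimation errors, which are correlated with $q_t$. Within a segment, this correlation is a second-order term. Across segments, the bonus $\Lambda/q_{t,i}$ bounds it from one side. The memory term in step 1 yields negative regret that pays for both, and for the bonuses. The full proof is in Appendix A.5.

### 5.2 Learner ($\theta$-Player) Analysis

Let $\bar L_t=L_t-v\mathbf 1$ for $t\ge1$, and define
$$\mathcal V_n=\sum_{1\le s<t\le n}a_{t-s}\|\theta_t-\theta_s\|^2,\qquad \Gamma_n=\sum_{t=1}^n\big(v-q_t^\top L(\theta^\star)\big)\ge0 .$$
Sharpening compares SGD with its own past iterates, and this produces a negative term.

**Lemma 5.** *For every sampling method with constant step size $\eta$ and every $n\le T$,*
$$\mathbb E\Big[\sum_{t=1}^nq_t^\top\bar L_t^\sharp+\Gamma_n\Big]\le\frac4\eta+2\eta n-\frac{\mathbb E\mathcal V_n}{2\eta}.$$

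*Proof.* See Appendix A.6.

### 5.3 Guarantees for CVaR Optimization

**Theorem 2 (Upper Bound).** *Under the assumptions of Section 3, for every $1\le k\le N$, Sharp-CVaR is a scheduled sampling method with*
$$\mathbb EF(\bar\theta)-v\le\frac6{\sqrt T}+O\Big(\frac{N\log^4(NT)}T\Big).$$
*Its game regret $\sum_{t\le T}\big(q^{\star\top}L(\theta_t)-q_t^\top L(\theta^\star)\big)$ has expectation $O(\sqrt T+N\log^4(NT))$. The implied constants are absolute.*

*Proof sketch.* By Lemma 3, the negative term in Lemma 5 cancels the prediction errors in Lemma 4. An induction on the horizon then removes the sharpening. The full proof is in Appendix A.7.

**Corollary 1 (Minimax Rate).** *Let $\alpha\le1/2$. Over instances of arbitrary dimension, the minimax expected excess empirical CVaR of sampling methods is $\tilde\Theta(\min\{1,N/T+1/\sqrt T\})$.*

*Proof.* In sufficiently high dimension, every randomized first-order method with $T$ queries has error $\Omega(1/\sqrt T)$ on some convex $1$-Lipschitz function on the unit ball (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017). Take all $N$ losses equal to such a function, halved and shifted into $[0,1]$. Combine this with Theorems 1 and 2. ∎

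**Corollary 2 (Population Rate).** *Fix $d\ge2$, and let $\alpha\le1/2$ and $T\ge1/\alpha$. Consider procedures that choose $N\ge1/\alpha$ in advance, draw $N$ i.i.d. losses satisfying the assumptions of Section 3, and run a sampling method for $T$ rounds. Their minimax expected excess population CVaR is $(\alpha T)^{-1/3}$, up to powers of $\log T$ and constants depending on $d$.*

*Proof sketch.* We balance the optimization error $N/T$ against the statistical error $(\alpha N)^{-1/2}$. The full proof is in Appendix A.8.

## 6 Conclusions

For fixed convex Lipschitz losses and $\alpha\le1/2$, the $\sqrt{N/T}$ guarantee of Ada-CVaR can be improved to $N/T+1/\sqrt T$ by changing only the sampler and the constant step size. Up to logarithms, no sampling method does better.

The lower bound does not cover momentum, mini-batches or increasing step sizes. It covers sampling distributions outside $\mathcal Q^\alpha$ only when $T\ge kN$. The upper bound requires noiseless losses and counts SGD steps. As written, the sampler stores its whole history, and we have not optimized its running time.

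## Broader Impact

Changing the data loader is often the easiest way to make a training pipeline attend to poorly served examples. Our results quantify the worst-case cost of relying on this change alone. They make no claim about performance on typical data.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Spread mass $\varepsilon$ evenly over the hidden examples and mass $1-\varepsilon$ over the anchors. This distribution lies in $\mathcal Q^\alpha$. Using the second branch of $\varphi_{\rm hidden}$ gives
$$F(x,y)\ge\tfrac12+\tfrac{\varepsilon\kappa}6\big(1-\tfrac y2+\sigma(y-\tfrac12)_+\big).$$
At $x=1-\kappa(1-y)/3$ every $\varphi$ is nonpositive, so $F\le\frac12+g_\sigma/6$, which equals the right side. Hence $v$ is the minimum of the right side over $y$. This minimum is attained at $y=1$ when $\sigma=0$ and at $y=1/2$ when $\sigma=1$. Subtracting it proves the claim. ∎

### A.2 Proof of Lemma 2

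Let $h_t=\eta_t/6\le1/6$. Call round $t$ a *probe* if $x_t>1/2$ and $i_t$ is not an anchor. Let $I_t$ indicate a probe, and let $J_t\le I_t$ indicate a probe of a hidden example. Projection onto the square acts coordinatewise, so
$$x_{t+1}\le x_t+h_t(3\varepsilon-I_t),\qquad y_{t+1}\le\big(y_t+h_t\kappa(J_t-\varepsilon/2)\big)_+ .\tag{1}$$
Projection at $0$ does not affect the first bound, because its right side is nonnegative.

**There are few useful probes.** Call round $t$ *early* if $h_t\ge1/(\varepsilon T)$. The early rounds form an initial interval $1,\dots,\tau$, with $\tau=0$ allowed. If $\tau\ge1$, then (1) and summation by parts give, on every run,
$$\sum_{t\le\tau}I_t\le3\varepsilon T+\sum_{t\le\tau}\frac{x_t-x_{t+1}}{h_t}\le3\varepsilon T+\frac1{h_\tau}\le4\varepsilon T\le4c_0N.\tag{2}$$
For the remaining rounds, (1) gives $\sum_{t>\tau}h_tI_t\le1+3\varepsilon\sum_{t>\tau}h_t\le4$. Therefore
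$$y_t\le y_{\min\{t,\tau+1\}}+4\kappa\quad\text{for all }t.\tag{3}$$
If $4c_0N<1$, there are no early probes. Then $y_t\le4\kappa$ always, and the lemma holds with $E$ the sure event. So assume $4c_0N\ge1$. In this case $\mu\le4c_0N$ and $p=32\mu/N<1/96$.

**Few hidden examples are found.** Let $\mathcal F_t$ record the method's internal randomness, the draws before round $t$, and the types of all examples probed before round $t$. A draw that is not a probe cannot distinguish a decoy from a hidden example. Thus $\mathcal F_t$ determines $\theta_t$, $q_t$ and $h_t$. Moreover, given $\mathcal F_t$ and $i_t$, the non-anchors not probed before round $t$ are still independently hidden with probability $p$.

Let $n_t$ count the distinct hidden examples probed in early rounds before $t$. Put $E_t=\{n_t\le\mu/8\}$ and $E=E_{T+1}$. By (2), $\mathbb En_{T+1}\le4c_0Np=128c_0\mu$. Markov's inequality gives $\mathbb P(E^c)\le1024c_0<0.02$.

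On $E_t$ we have $n_t\le\varepsilon k/8$, since $n_t=0$ if $\mu=1$. In an early round and on $E_t$, the constraint $q_{t,i}\le1/k$ therefore gives
$$\mathbb E[J_t\mid\mathcal F_t]\le\varepsilon/8+\mathbb E[I_t\mid\mathcal F_t]/96.\tag{4}$$
This is the only use of the constraint, and it is not needed when $\mu=1$.

**The coordinate $y$ stays small.** Let $W_t=\exp(y_t/\kappa+x_t/24)$. From (1) and the inequality $e^{z_+}\le e^z+(-z)_+$,
$$W_{t+1}\le W_t\exp\big(h_t(J_t-I_t/24-3\varepsilon/8)\big)+e^{1/24}h_t\varepsilon/2 .$$
Checking the three possible values of $(I_t,J_t)$ shows that $e^{h_t(J_t-I_t/24)}\le1+h_t(2J_t-I_t/48)$. By (4), in an early round and on $E_t$,
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_te^{-h_t\varepsilon/8}+\tfrac59h_t\varepsilon\le W_t+\tfrac{h_t\varepsilon}9(5-W_t).$$
The events $E_t$ decrease with $t$. Hence $V_t=W_{\min\{t,\tau+1\}}\mathbf 1_{E_t}$ satisfies $V_1=1$ and
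$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+\mathbf 1[t\text{ early}]\,\tfrac{h_t\varepsilon}9(5-V_t).$$

If the step sizes are fixed, induction gives $\mathbb EV_t\le5$. Since $y_t\le\kappa W_t$, (3) proves (b).

In general, $V_t+\varepsilon(T+1-t)$ is a nonnegative supermartingale with initial value $1+\varepsilon T\le2\min\{N,T\}$. By (3), the event in (a) forces $\max_tV_t\ge e^{1/(2\kappa)-4}$. Ville's maximal inequality proves (a). ∎

### A.3 Proof of Theorem 1

Make the first $k$ examples anchors, and draw the other types as in Lemma 2. If $p=1$, there are $N-k\ge k$ hidden examples. Otherwise their expected number is at least $16\mu$, and by the Chernoff bound there are fewer than $\mu$ with probability at most $e^{-7}$. So Lemma 1 applies with probability at least $0.99$.

For a general method, take $\kappa=1/(20+2\log\min\{N,T\})$. Couple the runs for $\sigma=0$ and $\sigma=1$ by using the same types and the same randomness. By Lemma 2(a), with probability at least $0.96$, Lemma 1 applies and the run for $\sigma=0$ stays in $\{y\le1/2\}$. The two runs then have identical observations and outputs.

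Since $(1-y)+|y-\frac12|\ge\frac12$, the two excess risks sum to at least $\varepsilon\kappa/24$ on this event. They are nonnegative elsewhere. Hence some fixed choice of $\sigma$ and of the types has expected excess risk at least $\varepsilon\kappa/50$.

For a scheduled method, take $\kappa=1/20$ and $\sigma=0$. Let $E'$ be the event that $E$ holds and Lemma 1 applies. Lemma 2(b) gives $\mathbb E[(1-\hat y)\mathbf 1_{E'}]\ge0.97-0.45>1/2$. So some fixed choice of types has expected excess risk at least $\varepsilon/480$.

Finally, $T\ge kN$ implies $\mu=1$, in which case the proof does not use the constraint on $q_t$. ∎

### A.4 Proof of Lemma 3

Different intervals $[t_{j-1},t_j]$ share no pair $s<t$. It therefore suffices to treat one interval $[b,b']$, using only pairs inside it.

Let $J$ be the largest integer with $2^{J+1}-2\le b'-b$. For $0\le j\le J$, define
$$A_j=b+\{2^j-1,\dots,2^{j+1}-2\},\qquad B_j=b'-\{2^j-1,\dots,2^{j+1}-2\}.$$
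Choose independent uniform indices from $A_0,\dots,A_J,B_J,\dots,B_0$. They form a path from $b$ to $b'$ with $2J+1$ links, and $2J+1\le2\log_2(T+1)\le3H$.

For consecutive sets $A,A'$ in this list, every $(s,t)\in A\times A'$ satisfies $(t-s)^2\le16|A||A'|$. Each unordered pair occurs at most four times among these products. The triangle inequality, Cauchy–Schwarz and averaging over the path give
$$\operatorname{dist}(z_b,z_{b'})^2\le3H\cdot64\sum_{b\le s<t\le b'}\frac{\operatorname{dist}(z_s,z_t)^2}{(t-s)^2}.$$
The claim follows from $(t-s)^{-2}=Ha_{t-s}$ and $192H^2\le K$. ∎

### A.5 Proof of Lemma 4

Let $\psi(\rho)=\rho-1-\log\rho$ and $\Psi(u,q)=\sum_i\psi(u_i/q_i)$. We use the elementary bounds
$$\rho\le2\psi(\rho)+2,\qquad \min\{1,\log^2\rho\}\le \mathrm e\,\psi(\rho),\qquad (\rho-1)^2\le8\psi(\rho)\ \text{ for }\rho\le4.\tag{5}$$
Sums over $t$ range over $1\le t\le n$, and sums over $s<t$ range over $1\le s<t\le n$. Define
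$$\mathcal E=\sum_te_t^2,\qquad S=\sum_{t,i}b_{t,i},\qquad \mathcal D=\sum_{s<t}a_{t-s}\Psi(q_t,q_s).$$
Apply Lemma 3 to the segment starts of each example, with the metric $\min\{1,|\log(q/q')|\}$ on positive numbers. Consecutive starts are at distance at least $\log2$, and $\mathrm e/\log^22<6$. By (5),
$$S\le N+6K\mathcal D.\tag{6}$$

**Step 1: regret on the estimates.** Let $R(u)=-P\sum_i\log(Nu_i)$, which is nonnegative on $\mathcal Q^\alpha$. Let $\Phi(w)=\max_{u\in\mathcal Q^\alpha}\{u^\top w-R(u)\}$, so that $\Phi(0)=0$. Optimality of $q_t$ gives
$$u^\top w_t-R(u)\le\Phi(w_t)-P\Psi(u,q_t)\quad\text{for all positive }u\in\mathcal Q^\alpha.\tag{7}$$
Put $\delta_t=2(\hat L_t-m_t)$ and $w_t^+=w_t+\delta_t$. For $|z|\le P/2$,
$$\sup_{\rho>0}\{(\rho-1)z-P\psi(\rho)\}=-z-P\log(1-z/P)\le z^2/P .$$
Since $|q_{t,i}\delta_{t,i}|\le4+2\Lambda\le P/2$, (7) implies
$$\Phi(w_t^+)-\Phi(w_t)-q_t^\top\delta_t\le\frac1P\sum_i(q_{t,i}\delta_{t,i})^2\le e_t^2+\Lambda\sum_ib_{t,i}.\tag{8}$$

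The update for $w_t$ can be rewritten as
$$\hat L_t^\sharp=w_t^+-w_{t-1}^++\sum_ra_r(w_t-w_{t-r}).\tag{9}$$
For any $w$ we have $q_t^\top(w_t-w)\ge\Phi(w_t)-\Phi(w)$. If $w=w_s$ with $s\ge1$, (7) lets us add $P\Psi(q_t,q_s)$ to the right side. Take the inner product of (9) with $q_t$, use (8), and telescope:
$$\sum_tq_t^\top\hat L_t^\sharp\ge\Phi(w_n^+)+\sum_j\nu_j\Phi(w_{n+1-j})+P\mathcal D-\mathcal E-\Lambda S .$$
Summing (9) itself gives $\sum_t\hat L_t^\sharp=w_n^++\sum_j\nu_jw_{n+1-j}$. Let $\mathcal B(u)=\sum_{j\le n}\nu_j\Psi(u,q_{n+1-j})$. Using (7) once more, we obtain for every positive $u\in\mathcal Q^\alpha$
$$\sum_t(u-q_t)^\top\hat L_t^\sharp\le2R(u)+\mathcal E+\Lambda S-P\mathcal D-P\mathcal B(u).\tag{10}$$

**Step 2: a one-sided error bound.** Write $\mathbb E_t$ for the conditional expectation just before $i_t$ is drawn. Let
$$\xi_{t,i}=m_{t,i}+\frac{e_t\mathbf 1[i=i_t]}{q_{t,i}}-L_{t,i},\qquad \zeta_{t,i}=\hat L_{t,i}-L_{t,i}=\xi_{t,i}+\frac{e_t^2\mathbf 1[i=i_t]+\Lambda b_{t,i}}{q_{t,i}} .$$
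Then
$$\mathbb E_t\xi_t=0,\qquad \sum_iq_{t,i}|\xi_{t,i}|\le2,\qquad \sum_iq_{t,i}^2\,\mathbb E_t\xi_{t,i}^2\le\mathbb E_te_t^2.\tag{11}$$
Define $Z[s,t)=\sum_{s\le\tau<t}\zeta_\tau$, with $\zeta_\tau=0$ for $\tau\le0$. We claim that on an event $\mathcal G$ of probability at least $1-1/T$, for all $i$ and all $1\le s<t\le T+1$,
$$Z_i[1,t)\ge0,\qquad Z_i[s,t)\ge-2\Lambda/q_{s,i}.\tag{12}$$

Fix $i$ and $s$. Let $\tilde q$ be the probability of example $i$ at the start of its segment containing $s$. For $\tau\ge s$ in that segment, put
$$X_\tau=\frac{\tilde q\,e_\tau\mathbf 1[i=i_\tau]}{4q_{\tau,i}},\qquad \zeta_\tau^\circ=\zeta_{\tau,i}-\frac{\Lambda b_{\tau,i}}{q_{\tau,i}} .$$
Then $|X_\tau|\le1/2$ and $\tilde q\zeta_\tau^\circ/4\ge X_\tau-\mathbb E_\tau X_\tau+X_\tau^2$. Since $\exp(-X-X^2)\le1-X$ for $X\le1/2$, we have $\mathbb E_\tau\exp(-\tilde q\zeta_\tau^\circ/4)\le1$.

Whether $\tau$ belongs to the segment is known before $i_\tau$ is drawn. By Ville's inequality, with probability at least $1-\exp(-\Lambda/4)$, every partial sum of $\zeta^\circ$ that starts at $s$ and stays in the segment is at least $-\Lambda/\tilde q\ge-2\Lambda/q_{s,i}$. A union bound over the $NT$ pairs $(i,s)$ defines $\mathcal G$.

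On $\mathcal G$, the bonus $\Lambda/\tilde q$ makes the sum of $\zeta_{\tau,i}$ over any initial part of a segment nonnegative. Splitting $[s,t)$ at the segment starts proves (12).

**Step 3: from estimates to losses.** Work on $\mathcal G$. We have $\sum_t\zeta_t^\sharp=Z[1,n+1)+\sum_j\nu_jZ[n+1-j,n+1)$. By (12) and (5),
$$-u^\top\sum_t\zeta_t^\sharp\le4\Lambda\mathcal B(u)+4\Lambda N.\tag{13}$$
Also $\sum_r\nu_r\zeta_{t-r}=\sum_ra_rZ[t-r,t)$, and the terms with $t-r\le0$ are nonnegative. Thus
$$\sum_tq_t^\top\zeta_t^\sharp\le2\sum_tq_t^\top\xi_t+2\mathcal E+2\Lambda S-\sum_{s<t}a_{t-s}\,q_t^\top Z[s,t).\tag{14}$$

Let $M_i(s,t)=q_{s,i}\sum_\tau\xi_{\tau,i}$, where $\tau$ ranges over the times in $[s,t)$ that lie in the same segment of $i$ as $s$. Abbreviate $M=M_i(s,t)$ and $\rho=q_{t,i}/q_{s,i}$. Then
$$q_{t,i}Z_i[s,t)\ge M-M^2-4\Lambda\psi(\rho)-5\Lambda\,\mathbf 1[s,t\text{ lie in different segments of }i].\tag{15}$$
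Indeed, within one segment $\rho\le4$, and the left side is at least $\rho M\ge M-M^2-(\rho-1)^2/4$. Across segments it is at least $-2\Lambda\rho$, while $M-M^2\le1/4\le\Lambda$. In both cases, (5) gives (15).

A given segment start lies in $(s,t]$ for at most $r$ pairs with $t-s=r$. Since $\sum_rra_r=1$, the indicators in (15), weighted by $a_{t-s}$, sum to at most $S$. Define
$$\mathcal Y=2\sum_tq_t^\top\xi_t-\sum_{s<t}a_{t-s}\sum_iM_i(s,t),\qquad \mathcal M=\sum_{s<t}a_{t-s}\sum_iM_i(s,t)^2 .$$
Combining (10) and (13)–(15), and using $P\ge4\Lambda$, gives
$$\sum_t(u-q_t)^\top L_t^\sharp\le2R(u)+4\Lambda N+3\mathcal E+8\Lambda S-(P-4\Lambda)\mathcal D+\mathcal Y+\mathcal M .$$
By (6) and $P=50\Lambda K$, the right side is at most $2R(u)+12\Lambda N+3\mathcal E+\mathcal Y+\mathcal M$. This holds simultaneously for all positive $u\in\mathcal Q^\alpha$.

**Step 4: expectations.** Replace an arbitrary $u\in\mathcal Q^\alpha$ by $(1-1/T)u+\mathbf 1/(NT)$. This ensures $R(u)\le PNH$. It changes the regret by at most $3$, because $L_t^\sharp\in[-1,2]^N$.

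Within a segment, $q_{s,i}\le4q_{\tau,i}$. The intervals $[s,t)$ containing a given $\tau$ have total weight at most $1$. Hence (11) and orthogonality of martingale increments give
$$\mathbb E\mathcal Y=0,\qquad |\mathcal Y|\le12T,\qquad \mathbb E\mathcal M\le16\,\mathbb E\mathcal E .$$
The regret never exceeds $3T$, so on every run it is at most
$$2PNH+12\Lambda N+3+3\mathcal E+\mathcal Y+\mathcal M+15T\,\mathbf 1_{\mathcal G^c}.$$
Taking expectations and using $12\Lambda N+18\le PNH$ completes the proof. ∎

### A.6 Proof of Lemma 5

For any $\theta\in\Theta$ determined before $i_t$ is drawn, convexity and nonexpansiveness of the projection give
$$2\eta\,\mathbb E\,q_t^\top(L_t-L(\theta))\le\mathbb E\big[\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2\big]+\eta^2.\tag{16}$$
Set $\theta_s=\theta^\star$ for $s\le0$. Since $q_t^\top L(\theta^\star)\le v$,
$$q_t^\top\bar L_t^\sharp+v-q_t^\top L(\theta^\star)\le q_t^\top(L_t-L(\theta^\star))+\sum_r\nu_r\,q_t^\top(L_t-L(\theta_{t-r})).\tag{17}$$
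By (16), the first term on the right sums over $t\le n$ to at most $(4+n\eta^2)/(2\eta)$ in expectation.

For the second term, let $U_t=\sum_r\nu_r\|\theta_t-\theta_{t-r}\|^2$, so that $U_1\le4$. We have $\nu_{r-1}\ge\nu_r+a_r$ for $r\ge2$, as well as $\nu_1+a_1\le2$ and $\|\theta_{t+1}-\theta_t\|\le\eta$. Therefore
$$\sum_r\nu_r\|\theta_{t+1}-\theta_{t-r}\|^2\ge U_{t+1}+\sum_ra_r\|\theta_{t+1}-\theta_{t+1-r}\|^2-2\eta^2 .$$
Apply (16) with $\theta=\theta_{t-r}$, weight by $\nu_r$, and telescope. The second term in (17) then sums to at most $(4+3n\eta^2-\mathbb E\mathcal V_n)/(2\eta)$ in expectation. Adding the two bounds proves the lemma. ∎

### A.7 Proof of Theorem 2

At the first visit to an example, $e_t^2\le1$. At a later visit, $|e_t|\le\|\theta_t-\theta_s\|$, where $s$ is the previous visit. Applying Lemma 3 to the visits of each example gives $\sum_{t\le n}e_t^2\le N+NK\mathcal V_n$.

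Let $Y_n=\sum_{t\le n}\bar L_t$, so that $Y_n^\sharp=\sum_{t\le n}\bar L_t^\sharp$. Replacing $L_t$ by $\bar L_t$ leaves the regret in Lemma 4 unchanged, because $(u-q_t)^\top\mathbf 1=0$. Add Lemmas 4 and 5. Since $19NK\le1/(2\eta)$, for every $n\le T$,
$$\mathbb E\,\mathsf C(Y_n^\sharp)+\mathbb E\Gamma_n\le B:=3PNH+19N+\frac4\eta+2\eta T\le6\sqrt T+O(N\log^4(NT)).\tag{18}$$

The function $\mathsf C$ is sublinear, so $2\mathsf C(Y_n)\le\mathsf C(Y_n^\sharp)+\sum_r\nu_r\mathsf C(Y_{n-r})$. Since $\Gamma_n\ge0$ and $\sum_r\nu_r=1$, induction gives $\mathbb E\,\mathsf C(Y_n)\le B$ for all $n\le T$. Convexity of the losses gives $F(\bar\theta)-v\le\mathsf C(Y_T)/T$, which proves the first claim.

The game regret equals $q^{\star\top}Y_T+\Gamma_T$. The vector $Y_T^\sharp$ is a positive combination of the $\bar L_t$, and $q^{\star\top}\bar L_t\ge0$. Hence $\mathsf C(Y_T^\sharp)\ge0$, and (18) gives $\mathbb E\Gamma_T\le B$. The expected game regret is thus at most $2B$. ∎

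### A.8 Proof of Corollary 2

**Lower bound.** Given $N$ and $T$, let a random loss be an anchor with probability $1/2$, hidden with probability $p/2$, and a decoy otherwise. Since $k\ge\alpha N/2$, we have $p/2\ge\varepsilon\alpha$. So the law with mass $\varepsilon$ on the hidden type and $1-\varepsilon$ on the anchor type has density at most $1/\alpha$ with respect to this population. The proof of Lemma 1 therefore applies to the population CVaR.

Lemma 2 applies conditionally on the set of anchors. The argument of Appendix A.3 now gives an excess population CVaR of $\Omega(\min\{1,N/T\}/(1+\log T))$.

In addition, every estimator based on $N\ge1/\alpha$ samples has worst-case excess population CVaR $\Omega((\alpha N)^{-1/2})$, already for bounded linear losses in one dimension (Levy et al., 2020, Theorem 3). For every $N$, the larger of $\min\{1,N/T\}$ and $(\alpha N)^{-1/2}$ is at least $(\alpha T)^{-1/3}$.

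**Upper bound.** Take $N=\lceil(\alpha T)^{2/3}/\alpha\rceil\le T$, and let $\beta=d\log(2N)/N$. Write $\hat{\mathbb E}$ for the empirical mean. For a random loss $l$, put $X=(l(\theta)-\ell)_+\in[0,1]$. Apply Bernstein's inequality on a $1/N$-net of the pairs $(\theta,\ell)\in\Theta\times[0,1]$. With probability at least $1-1/N$, uniformly over all such pairs,
$$|\hat{\mathbb E}X-\mathbb EX|=O\big(\sqrt{\beta\,\mathbb EX}+\beta\big).$$
Solving this inequality for $\mathbb EX$ gives the same bound with $\hat{\mathbb E}X$ under the square root.

The CVaR equals $\min_{\ell\in[0,1]}\{\ell+\mathbb EX/\alpha\}$ (Rockafellar and Uryasev, 2000). At a minimizing threshold, $\mathbb EX\le\alpha$. Both statements also hold for the empirical law. The empirical and population CVaRs therefore differ by $O(\sqrt{\beta/\alpha}+\beta/\alpha)$, uniformly in $\theta$. Rounding $\alpha N$ down to $k$ adds at most $1/(\alpha N)$.

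By Theorem 2, the expected excess population CVaR of Sharp-CVaR in fixed dimension is
$$\tilde O\big(N/T+T^{-1/2}+(\alpha N)^{-1/2}\big)=\tilde O\big((\alpha T)^{-1/3}\big).\qquad∎$$
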